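# A Scalar Proof of the Error Bound for Kernel Regression in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the error bound of Powell, Guo, Paruchuri, Burns, Estes and Kurdila for regression along a trajectory in a reproducing kernel Hilbert space (RKHS) under a persistency of excitation (PE) condition. The error functional is restricted to the line through the estimate and the projection of the unknown function. On that line it is a parabola, and the position of the vertex is the norm of the error. The bound follows with the original constants, and no operator has to be constructed or inverted. The same formula gives power function estimates and a sharp constant. We close with examples that can be solved by hand.

## 1 Introduction

### 1.1 Motivation

In adaptive estimation, a PE condition ensures that data collected along one trajectory determine the unknown parameters [8]. Guo, Paruchuri and Kurdila [6] study such conditions when the unknown is a function in an RKHS, or native space. Powell et al. [7] treat the corresponding offline regression problem in continuous time. Their main result bounds the distance between the regularized estimate in a PE subspace and the projection of the unknown function onto that subspace.

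The proof in [7] is operator theoretic. It constructs a Gramian as an operator-valued Bochner integral, establishes its positivity, and differentiates the error functional to obtain a normal equation. It then compresses that equation to the subspace, inverts it, and estimates the inverse. Gröchenig [5, Proposition 2.5] takes a similar route for discrete samples without regularization. We show that a single quadratic polynomial in one real variable can replace these steps.

### 1.2 Problem Description

Let $\mathcal H$ be an RKHS over a metric space $X$, such as a Riemannian manifold or a subset of one. An unknown $G\in\mathcal H$ is observed along a continuous trajectory $\phi:[0,\infty)\to X$. Given $\gamma>0$ and a closed subspace $\mathcal V\subseteq\mathcal H$, the estimate $\hat g_{\mathcal V}(t,\cdot)$ is the minimizer over $g\in\mathcal V$ of

$$
E(t,g):=\frac12\int_0^t |G(\phi(\tau))-g(\phi(\tau))|^2\,\nu(d\tau)+\frac\gamma2\|g\|^2 .
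$$

The problem is to compare this estimate with the orthogonal projection $\Pi_{\mathcal V}G$.

### 1.3 Summary of New Results

Suppose that $\nu$ is Lebesgue measure, that the kernel is bounded by $\bar K^2$, and that $\mathcal V$ is PE with lower constant $\gamma_1$ over windows of length $\Delta$. The main result of [7], given there in Section 1.3 and Equation 7, states that at $t=m\Delta$

$$
\|\hat g_{\mathcal V}(t,\cdot)-\Pi_{\mathcal V}G\|
\le \frac{\bar K^2m\Delta}{\gamma_1m+\gamma}\|(I-\Pi_{\mathcal V})G\|
+\frac{\gamma}{\gamma_1m+\gamma}\|\Pi_{\mathcal V}G\|. \tag{1}
$$

Our principal contribution is the proof of (1) in Theorem 2. It uses only the Cauchy–Schwarz inequality and the formula for the vertex of a parabola. In particular, it does not use the properties of the Gramian in [7, Theorem 1]. Those properties are of independent interest, so we include a short proof of them as Theorem 1.

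The underlying device is classical. Locating the vertex is equivalent to testing a Galerkin equation against the error, as in the proof of Céa's lemma [2]. It is also close to the basic inequality of least squares [12, Section 6], which compares only two points of the line and would lose a factor of two here. The point of this paper is that this device is all that (1) requires.

The vertex formula has further consequences, none of which is needed for (1). Corollary 1 gives the power function refinement. Corollary 2 lowers the limiting constant in (1) from $\kappa:=\bar K^2\Delta/\gamma_1$ to $\sqrt{\kappa-1}$, which is best possible. Theorem 3 gives convergence when the PE condition is expressed in an arbitrary norm.

### 1.4 Notation, Symbols, and Background

The kernel $K:X\times X\to\mathbb R$ is continuous, symmetric and positive semidefinite, and $K(x,x)\le\bar K^2$. We write $K_x:=K(x,\cdot)$. Norms and inner products without subscripts are those of $\mathcal H$. The reproducing property $g(x)=\langle g,K_x\rangle$ gives

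$$
|g(x)|\le\bar K\|g\|. \tag{2}
$$

Since $\|K_x-K_y\|^2=K(x,x)-2K(x,y)+K(y,y)$, the map $x\mapsto K_x$ is continuous, and so is every $g\in\mathcal H$.

The Borel measure $\nu$ is finite on bounded intervals. We abbreviate

$$
(g,h)_t:=\int_0^t g(\phi(\tau))\,h(\phi(\tau))\,\nu(d\tau),\qquad |g|_t^2:=(g,g)_t .
$$

Finally, $\mathcal L(\mathcal H)$ is the space of bounded operators on $\mathcal H$, and $(a\otimes b)g:=\langle b,g\rangle a$.

## 2 Regression in Continuous Time

### 2.1 The Offline Optimal Regression Estimate

The pairs $(g\circ\phi,\sqrt\gamma\,g)$ with $g\in\mathcal V$ form a closed subspace of $L^2([0,t],\nu)\times\mathcal H$, because $g\mapsto g\circ\phi$ is bounded by (2). The number $2E(t,g)$ is the squared distance from such a pair to $(G\circ\phi,0)$. The projection theorem therefore shows that $\hat g_{\mathcal V}(t,\cdot)$ exists and is unique. The proof of (1) needs nothing else from Section 2.

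### 2.2 The Operator $T_\phi(s,t)$

The next statement is [7, Theorem 1]. Its counterpart for a measure on $X$ appears in [3, Proposition 14]. The proof below is a direct form of the standard Hilbert–Schmidt argument [10, Section 4.3].

**Theorem 1.** *The map $\tau\mapsto K_{\phi(\tau)}\otimes K_{\phi(\tau)}$ is continuous, hence Borel measurable, from $[s,t]$ to $\mathcal L(\mathcal H)$. The Bochner integral*

$$
T_\phi(s,t):=\int_s^t K_{\phi(\tau)}\otimes K_{\phi(\tau)}\,\nu(d\tau)
$$

*exists and is self-adjoint, positive, trace class and compact. Moreover,*

$$
(T_\phi(s,t)g)(\xi)=\int_s^t K(\xi,\phi(\tau))\,g(\phi(\tau))\,\nu(d\tau).
$$

**Proof.** The map is continuous because $\tau\mapsto K_{\phi(\tau)}$ is continuous and $\otimes$ is bounded and bilinear. It is therefore Bochner integrable on the compact interval $[s,t]$. Its integral $T$ satisfies

$$
\langle Tg,h\rangle=\int_s^t g(\phi(\tau))\,h(\phi(\tau))\,\nu(d\tau).
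$$

The right side is symmetric in $g,h$ and nonnegative when $g=h$, so $T$ is self-adjoint and positive. The choice $h=K_\xi$ gives the integral formula. For orthonormal $u_1,\dots,u_n$, Bessel's inequality reads $\sum_i u_i(x)^2\le\|K_x\|^2\le\bar K^2$, and hence

$$
\sum_{i=1}^n\langle Tu_i,u_i\rangle\le\bar K^2\nu([s,t]). \tag{3}
$$

Thus the positive operator $T$ has finite trace. It is trace class, and in particular compact. ∎

## 3 Persistency of Excitation in Native Spaces

### 3.1 The PE Condition

From now on $\nu$ is Lebesgue measure, as it is in the derivation of (1) in [7]. We call $\mathcal V$ *PE* if there are $\gamma_1,\Delta>0$ such that

$$
\int_s^{s+\Delta} g(\phi(\tau))^2\,d\tau\ge\gamma_1\|g\|^2
\qquad\text{for all } g\in\mathcal V,\ s\ge0. \tag{4}
$$

The definition in [7] also includes an upper bound, which we do not need. It allows other norms on $\mathcal V$ as well, and these are treated in Section 3.4.

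### 3.2 The Optimal Regressor in $\mathcal V$

**Theorem 2.** *Let the closed subspace $\mathcal V$ satisfy (4), let $m\in\mathbb N$, and let $t\ge m\Delta$. Then for every $G\in\mathcal H$,*

$$
\|\hat g_{\mathcal V}(t,\cdot)-\Pi_{\mathcal V}G\|
\le\frac{\bar K^2t\,\|(I-\Pi_{\mathcal V})G\|+\gamma\|\Pi_{\mathcal V}G\|}{\gamma_1m+\gamma}. \tag{5}
$$

*For $t=m\Delta$ this is (1).*

**Proof.** Put $p:=\Pi_{\mathcal V}G$ and $r:=G-p$, and let $\varepsilon$ be the left side of (5). We may assume $\varepsilon>0$, so that $\hat g_{\mathcal V}(t,\cdot)=p+\varepsilon u$ for a unit vector $u\in\mathcal V$. The parabola

$$
s\longmapsto 2E(t,p+su)=|r-su|_t^2+\gamma\|p+su\|^2
$$

is smallest at $s=\varepsilon$. The formula for its vertex gives

$$
\boxed{\ \varepsilon=\frac{(r,u)_t-\gamma\langle p,u\rangle}{|u|_t^2+\gamma}\ } \tag{6}
$$

By (2) and Cauchy–Schwarz, the numerator is at most $\bar K^2t\|r\|+\gamma\|p\|$. By (4) on $m$ consecutive windows, the denominator is at least $\gamma_1m+\gamma$. ∎

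**Observations:**

1. If $G\in\mathcal V$, then $r=0$ and the estimate converges to $G$ at the rate $O(1/t)$.
2. The identity (6) holds without any PE assumption. Condition (4) enters only at the last step, and only for the function $u$.
3. The proof also works for a general $\nu$. One imposes (4) on the windows $[s,s+\Delta)$ with respect to $\nu$, and replaces $t$ by $\nu([0,t])$ in the numerator of (5).

### 3.3 Refinements by the Power Function

We keep the symbols $p,r,u,\varepsilon$. The power function of $\mathcal V$ is

$$
\mathcal P(x):=\|(I-\Pi_{\mathcal V})K_x\|=\big(K(x,x)-K_{\mathcal V}(x,x)\big)^{1/2},
$$

where $K_{\mathcal V}$ is the kernel of $\mathcal V$. This is the usual definition [11]; the formula printed in [7] omits the square root. Since $r\perp\mathcal V$,

$$
|r(x)|=|\langle r,(I-\Pi_{\mathcal V})K_x\rangle|\le\mathcal P(x)\|r\|. \tag{7}
$$

Let $S$ be the closure of the orbit. In [7], the bound (1) is refined by a factor $\|\mathcal P\|_{L^2(S)}$ for sufficiently smooth $G$, by appeal to the proof of [11, Theorem 11.23]. The smoothness class and a multiplicative constant are left implicit there. Part (b) below makes both explicit, using Schaback's superconvergence argument [9].

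**Corollary 1.** *Assume the hypotheses of Theorem 2.*

*(a) For every $G\in\mathcal H$, the factor $\bar K^2t$ in (5) can be replaced by $\bar K\int_0^t\mathcal P(\phi(\tau))\,d\tau$.*

*(b) If $G=\int_S f(x)K_x\,\mu(dx)$ for a finite Borel measure $\mu$ on $S$ and $f\in L^2(\mu)$, then*

$$
\|\hat g_{\mathcal V}(t,\cdot)-\Pi_{\mathcal V}G\|
\le\frac{\bar K^2t\,\|\mathcal P\|_{L^2(\mu)}\|f\|_{L^2(\mu)}+\gamma\|\Pi_{\mathcal V}G\|}{\gamma_1m+\gamma}.
$$

**Proof.** For (a), bound $r$ in (6) by (7) in place of (2). For (b), inequality (7) gives

$$
\|r\|^2=\langle G,r\rangle=\int_S fr\,d\mu\le\|f\|_{L^2(\mu)}\|\mathcal P\|_{L^2(\mu)}\|r\|.
$$

Insert the resulting bound on $\|r\|$ in (5). ∎

For unregularized least squares, sharp constants are known in terms of angles between subspaces [1]. Formula (6) gives a sharp constant for the present problem directly.

**Corollary 2.** *Let the closed subspace $\mathcal V\neq\{0\}$ satisfy (4), and let $\gamma_1m\ge\gamma$. Then (1) holds with $\bar K^2\Delta$ replaced by $\sqrt{\gamma_1(\bar K^2\Delta-\gamma_1)}$.*

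**Proof.** The radicand is nonnegative by (2) and (4), and we may assume $\varepsilon>0$. Since $|u(x)|\le\|\Pi_{\mathcal V}K_x\|$, the Pythagorean theorem gives $u(x)^2+\mathcal P(x)^2\le\bar K^2$. Put $q:=|u|_t^2\in[\gamma_1m,\bar K^2t]$. Then (7) gives $|r|_t^2\le(\bar K^2t-q)\|r\|^2$. Applying Cauchy–Schwarz in (6), we obtain

$$
\varepsilon\le\frac{\sqrt q}{q+\gamma}\sqrt{\bar K^2t-q}\;\|r\|+\frac{\gamma}{q+\gamma}\|p\|.
$$

Each factor on the right is nonincreasing in $q$ for $q\ge\gamma$. We may therefore replace $q$ by $\gamma_1m$, and $t=m\Delta$ gives the claim. ∎

### 3.4 Subspaces $\mathcal V$ with Other Norms

Suppose that (4) holds with another norm $\|\cdot\|_{\mathcal V}$ on its right side. Rescaling this norm changes $\gamma_1$ arbitrarily, so (1) presupposes a comparison with the norm of $\mathcal H$. If $\|g\|\le c\|g\|_{\mathcal V}$, then (4) holds as written on the closure of $\mathcal V$, with constant $\gamma_1/c^2$. Theorem 2 then applies.

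The spectral spaces $A^s$ of [7] admit such a comparison. However, summing (4) over an orthonormal family and using (3) gives $\dim\mathcal V\le c^2\bar K^2\Delta/\gamma_1$. An infinite dimensional $A^s$ is therefore never PE. The convergence sought in [7] for infinite dimensional spaces does hold under a hypothesis that can be met. The proof combines (6) with the weak compactness argument familiar from Tikhonov regularization [4].

**Theorem 3.** *Let $\mathcal V$ be closed in $\mathcal H$ and satisfy (4) with any norm on the right side. If $G\in\mathcal V$, then $\|\hat g_{\mathcal V}(t,\cdot)-G\|\to0$ as $t\to\infty$.*

**Proof.** Suppose that the error is at least $\delta>0$ at times $t_n\to\infty$. By (6) with $r=0$, the corresponding unit vectors satisfy

$$
|\langle G,u_n\rangle|\ge\delta,\qquad |u_n|_{t_n}^2\le\gamma\|G\|/\delta .
$$

A subsequence converges weakly, hence pointwise, to some $u\in\mathcal V$. The first inequality gives $u\ne0$. The second, with Fatou's lemma, gives $\int_0^\infty u(\phi(\tau))^2\,d\tau<\infty$. This is impossible, since every window contributes at least $\gamma_1\|u\|_{\mathcal V}^2>0$. ∎

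For example, let $\phi$ have period $\Delta$ and let $\mathcal V:=\overline{\operatorname{span}}\{K_x:x\in S\}$. A function in $\mathcal V$ that vanishes on $S$ is zero, so $|\cdot|_\Delta$ is a norm on $\mathcal V$. The hypothesis of Theorem 3 holds in this norm with $\gamma_1=1$.

## 4 Examples

Let $X=[0,\pi/2]$ and $K(x,y)=\bar K^2\cos(x-y)$. The functions $e_1=\bar K\cos$ and $e_2=\bar K\sin$ form an orthonormal basis of $\mathcal H$. Take $\mathcal V=\operatorname{span}\{K_0\}=\operatorname{span}\{e_1\}$, so that $\mathcal P(x)=\bar K\sin x$.

### 4.1 Example: Equality in Corollary 2

Let $\phi\equiv\theta\in[0,\pi/2)$. Then (4) holds with $\gamma_1=\bar K^2\Delta\cos^2\theta$, which takes every value in $(0,\bar K^2\Delta]$. For $G=-ae_1+be_2$ with $a,b\ge0$, the vertex formula gives

$$
\|\hat g_{\mathcal V}(m\Delta,\cdot)-\Pi_{\mathcal V}G\|
=\frac{m\sqrt{\gamma_1(\bar K^2\Delta-\gamma_1)}\;b+\gamma a}{\gamma_1m+\gamma}.
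$$

Both coefficients in Corollary 2 are attained at once.

### 4.2 Example: The Scope of the Bounds

Two auxiliary inequalities of [7] cannot be recovered in their printed form. Neither affects (1).

**Observations:**

1. *The minimization must be over $\mathcal V$.* Take $\phi\equiv\theta\in(0,\pi/2)$ and $G=e_1\in\mathcal V$. The minimizer over all of $\mathcal H$ is a multiple of $K_\theta$, because a component orthogonal to $K_\theta$ only increases the penalty. Its distance from $G$ is thus at least $\sin\theta$ for all $t$. Equation 6 of [7] would force this distance to tend to zero.

2. *The factor $\|f\|_{L^2(\mu)}$ in Corollary 1(b) cannot be replaced by $\|G\|$ with no constant.* Take $\phi(\tau)=\sin^2\tau$, $\Delta=\pi$, $\gamma=\bar K^2$ and $G=e_2$, with $\gamma_1=\bar K^2\int_0^\pi\cos^2\phi(\tau)\,d\tau$. By the vertex formula, the error at $t=m\pi$ is positive and independent of $\bar K$. The altered bound tends to zero as $\bar K\to0$.

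## 5 Conclusions

The error of regularized kernel regression in continuous time is the position of the vertex of a parabola. Bounding the numerator of the vertex formula by the size of the kernel, and the denominator by the PE condition, proves the main estimate of [7] with its original constants. The same formula yields the power function estimates, the optimal constant, and convergence in infinite dimensional subspaces.
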